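# Convergence rates after $k$ backprojections: optimality of iterated hybrid estimators in statistical inverse learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid estimator of statistical inverse learning applies a spectral filter of the exact operator to a single backprojection of the data. Its convergence rates do not improve when the noise vanishes. We ask what can be achieved with $k$ backprojections, and we determine the minimax error, up to constants, among all adaptive and nonlinear methods. The optimum is attained by iterating the hybrid estimator. The result holds under general source conditions, uniformly as the noise tends to zero, in three cases: with no assumption on the eigenvalues, with polynomial eigenvalue decay, and with a sufficiently large bounded rank. For exact data, a bounded kernel and Hölder smoothness $r$, the optimal rate is $n^{-r(1-\eta^k)}$ with $\eta=(2r+1)/(2r+2)$. Consequently $\log\log n/\log(1/\eta)+O(1)$ backprojections are necessary and sufficient to match the best unrestricted estimator.

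**Key words.** statistical inverse learning, spectral regularization, hybrid estimator, matrix-vector complexity, minimax rates

**AMS subject classifications.** 62G20, 65J20, 65Y20, 68Q32

## 1. Introduction

In statistical inverse learning one recovers $f^\dagger$ from the values $\mathbf y$ of $Af^\dagger$ at $n$ random points, observed with noise of variance $\sigma^2$. Optimal rates for fixed $\sigma$ are well understood [3, 5]. To compare them with the rates of deterministic regularization [8], Guastavino and Benvenuto [11] used the hybrid estimator $s_\lambda(A^*A)A_n^*\mathbf y$, where $A_n$ is the sampled operator (see also [2, 13]). They showed that it has the usual upper rates of spectral learning algorithms.

The hybrid estimator uses the sampled operator only once, in the backprojection $A_n^*\mathbf y$. It also keeps the same rates when $\sigma=0$, although exact data allow much faster convergence. This suggests a question. Are these rates the limit of what one backprojection can give, and if so, what is the limit for $k$ backprojections?

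In this paper we answer the question with matching upper and lower bounds. The rates in [11] turn out to be the first terms of explicit sequences of optimal rates. The lower bound allows arbitrary computations between products with $A_n^*$ and $A_n$. It therefore covers Landweber iteration, preconditioned conjugate gradients, data-driven parameter choices, and learned iterations of the kind proposed in [1].

The idea behind the upper bound is known. Wasilkowski and Woźniakowski [16] repeatedly applied Monte Carlo approximation to a residual, with about $\log\log n$ levels, and Krieg [12] refined their algorithm with geometrically growing batches. These works treat exact data and let the algorithm choose the sampling density. Their exponents correspond to the special case $a=1/b$ below, and they give no lower bound for general methods in terms of the number of levels. In kernel learning, a logarithmic number of preconditioned iterations is known to suffice for fixed $\sigma$ [14].

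The closest lower bound is due to Celentano, Montanari and Wu [6]. It concerns the same alternation of matrix-vector products and is also expressed by a scalar recursion. It assumes an isotropic Gaussian matrix with proportional dimensions, a fixed number of steps, and Lipschitz updates acting coordinatewise. Lower bounds for arbitrary matrix-vector algorithms are known for solving linear systems [4, 7, 15], but they do not describe statistical errors under source conditions. Our lower bound is nonasymptotic, applies to ill-posed problems with bounded kernels, and allows $k$ to grow with $n$. Its proof is a Fisher information argument in the spirit of the van Trees inequality [10], carried out along perturbations of the solution and of the design that the method cannot detect.

Section 2 fixes the setting and recalls the existing rates. Section 3 states the results, section 4 discusses their scope, and section 5 contains the proofs.

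## 2. Preliminaries

Let $\nu$ be a probability measure on a standard Borel space $\mathcal X$, and let $\mathcal H_1$ be a separable real Hilbert space. The operator $A:\mathcal H_1\to L^2(\mathcal X,\nu)$ is given by $Af(x)=\langle f,\phi_x\rangle$, where $x\mapsto\phi_x$ is bounded and measurable. We write
$$B=A^*A=\int\phi_x\otimes\phi_x\,d\nu(x).$$
The samples $(X_i,Y_i)$, $i=1,\dots,n$, are independent with a common law $\rho$ such that
$$X\sim\nu,\qquad \mathbb E(Y\mid X)=Af^\dagger(X),\qquad \operatorname{Var}(Y\mid X)=\sigma^2. \tag{2.1}$$
We set $\mathbf y=(Y_1,\dots,Y_n)$. The forward projection and the backprojection are
$$(A_nf)_i=\langle f,\phi_{X_i}\rangle,\qquad A_n^*u=\frac1n\sum_{i=1}^nu_i\phi_{X_i}.$$

### 2.1. Model and source conditions

Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. We suppose that $\Phi(t)/t^r$ is nonincreasing for some $r>0$. The source condition is
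$$f^\dagger\in\omega(\Phi,R):=\{\Phi(B)w:\|w\|\le R\}. \tag{2.2}$$
It is of Hölder type when $\Phi(t)=t^r$. We put $\Psi(t)=\sqrt t\,\Phi(t)$.

Let $\mathcal N_x(\lambda)=\langle\phi_x,(B+\lambda)^{-1}\phi_x\rangle$. Fix $Q>0$, $0<a\le1$ and $1/a\le b\le\infty$. The class $\mathcal A(a,b)$ consists of all operators, on any spaces as above, such that for all $\lambda>0$ and $\nu$-almost all $x$
$$\|\phi_x\|^2\le Q,\qquad \mathcal N_x(\lambda)\le Q\lambda^{-a},\qquad \int\mathcal N_x(\lambda)\,d\nu(x)\le Q\lambda^{-1/b}. \tag{2.3}$$

For $a=1$ the second condition follows from the first, and we obtain the three settings of [11]:

- If $b=1$, the third condition also follows from the first, so only a bounded kernel is assumed.
- If $1<b<\infty$, the third condition is equivalent, up to constants, to the decay $\mu_j\le Cj^{-b}$ of the eigenvalues of $B$.
- If $b=\infty$, it says that the rank is at most $Q$.

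Values $a<1$ express an embedding condition as in [9]. For example, $a=1/b$ is admissible when the singular functions of $A$ are uniformly bounded.

### 2.2. Spectral regularization

We use filters $s_\lambda$ of qualification at least $r+\frac12$. Precisely, for $0\le t\le Q$ and $\lambda>0$,
$$(t+\lambda)|s_\lambda(t)|\le C_s,\qquad (1+t/\lambda)^{r+1/2}\,|1-ts_\lambda(t)|\le C_s. \tag{2.4}$$
Spectral cut-off is an example for every $r$. The hybrid estimator and its mean are
$$\hat f_n^\lambda=s_\lambda(B)A_n^*\mathbf y,\qquad f^\lambda=s_\lambda(B)Bf^\dagger.$$

Unless stated otherwise, constants $c,C$ and those implicit in $\asymp$ depend only on $a,b,r,Q,R,C_s$.

### 2.3. Existing convergence rates

For deterministic noise of level $\delta$, the classical rate is $\Phi(\Psi^{-1}(\delta))$. For the hybrid estimator, the rate in [11, Lemmas 3.7–3.9] is
$$\Phi\big(\Psi_b^{-1}(n^{-1/2})\big),\qquad \Psi_b(t)=t^{1/(2b)}\Psi(t). \tag{2.5}$$
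The reason that it does not improve as $\sigma\to0$ can be seen in the identity
$$\mathbb E\|\hat f_n^\lambda-f^\lambda\|^2=\frac1n\Big(\int\big(\sigma^2+Af^\dagger(x)^2\big)\|s_\lambda(B)\phi_x\|^2d\nu(x)-\|f^\lambda\|^2\Big).$$
In a backprojection, the signal itself acts as noise.

## 3. Convergence rates after $k$ backprojections

**Definition 3.1.** A *$k$-step method* knows $A$, $\nu$, all model parameters and the vector $\mathbf y$. It accesses the points $X_i$ only as follows. For $j=1,\dots,k$:

1. it chooses $u_j\in\mathbb R^n$ and receives $A_n^*u_j$;
2. it chooses $v_j\in\mathcal H_1$ and, if $j<k$, receives $A_nv_j$.

Its output is $v_k$. Each choice is an arbitrary measurable function of $\mathbf y$, the previous answers and an independent random seed.

The minimax error is
$$e_k(n,\sigma)=\sup_{A\in\mathcal A(a,b)}\ \inf_{k\text{-step }\hat f}\ \sup_{f^\dagger,\rho}\ \big(\mathbb E\|\hat f-f^\dagger\|^2\big)^{1/2},$$
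where the inner supremum is subject to (2.1) and (2.2). Except in Corollary 3.6, we assume
$$n\ge2,\qquad 0\le\sigma\le1,\qquad 1\le k\le\log_2n.$$
We use the abbreviations
$$\beta=\frac{2r+1}{a},\qquad \gamma=\frac1{ab},\qquad \eta=\frac{\beta}{\beta+1},\qquad \eta_0=\frac{\beta-1}{\beta}.$$

### 3.1. A link between the number of backprojections and the noise level

The rates are determined by numbers $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_k>0$ that solve
$$n\lambda_j^a\,p_j=\sigma^2+p_{j-1}\quad(1\le j\le k),\qquad\text{where}\quad p_j=\frac{\Psi(\lambda_j)^2}{\pi_j},\quad \pi_j=\max\{\lambda_j^a,\lambda_k^{a-1/b}\}. \tag{3.1}$$
One may think of $p_j$ as the mean square of the residual after step $j$ on an unfavorable set of measure $\pi_j$. This residual adds to the noise in the next step.

**Proposition 3.2.** *System (3.1) has a solution. For every solution, $p_j$ and $\pi_j$ are nonincreasing in $j$. If $b<\infty$, then $\pi_j\lambda_j^{-a}\ge c(j+1)$ for $0\le j\le k$.*

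We fix any solution. The two theorems below show that
$$e_k(n,\sigma)\asymp\Phi(\lambda_k). \tag{3.2}$$
Thus $n$ samples and $k$ backprojections give the same rate as deterministic data with noise level $\delta=\Psi(\lambda_k)$.

For $k=1$, system (3.1) reads $\Psi_b(\lambda_1)^2=(1+\sigma^2)/n$, which gives (2.5). In the two extreme cases it is a forward recursion:
$$\Psi_b(\lambda_j)^2=\frac{\sigma^2+\Psi(\lambda_{j-1})^2}{n}\quad(a=1/b),\qquad\qquad \Psi(\lambda_j)^2=\frac{\sigma^2+\Phi(\lambda_{j-1})^2}{n}\quad(a=1,\ b=\infty).$$

### 3.2. Upper rates

Partition $\{1,\dots,n\}$ into batches $I_1,\dots,I_k$. Their sizes are $n_j=\lfloor n2^{j-k-1}\rfloor$ for $j<k$, and $I_k$ contains the remaining indices. The *iterated hybrid estimator* is defined by $f_0=0$ and
$$f_j=s_{\tilde\lambda_j}(B)\Big(Bf_{j-1}+\frac1{n_j}\sum_{i\in I_j}\big(Y_i-Af_{j-1}(X_i)\big)\phi_{X_i}\Big),\qquad \tilde\lambda_j=(T2^{k-j})^{1/a}\lambda_j. \tag{3.3}$$
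This is a $k$-step method, and for $k=1$ it is the hybrid estimator.

**Theorem 3.3.** *There are constants $T,C\ge1$ such that, for every $A\in\mathcal A(a,b)$ and under (2.1) and (2.2),*
$$\mathbb E\|f_k-f^\dagger\|^2\le C\Phi(\lambda_k)^2,\qquad \mathbb E\|A(f_k-f^\dagger)\|^2\le C\Psi(\lambda_k)^2.$$

### 3.3. Lower rates

The following theorem is our main result.

**Theorem 3.4.** *Let $b<\infty$. For each $n,\sigma,k$ there are an operator $A\in\mathcal A(a,b)$ and a bounded noise satisfying (2.1) with the following property. For every $k$-step method $\hat f$ there is $f^\dagger\in\omega(\Phi,R)$ such that, with probability at least $1/2$,*
$$\|\hat f-f^\dagger\|\ge c\,\Phi(\lambda_k)\qquad\text{and}\qquad\|A(\hat f-f^\dagger)\|\ge c\,\Psi(\lambda_k).$$
*For $b=\infty$ the same holds if $Q\ge Q_0(k,a,r)$, with $c$ depending also on $k$.*

This proves (3.2), with the stated proviso when $b=\infty$. In particular, no processing before or after a single backprojection improves on the worst-case rate of the hybrid estimator, even for exact data.

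### 3.4. Rates under Hölder-type source conditions

**Corollary 3.5.** *Let $\Phi(t)=t^r$ and*
$$\varepsilon_k=\min_{0\le i<k}\ \frac{\gamma+(\beta-1)\eta_0^{\,i}}{\beta\eta^{\,i-k}-1+\gamma}. \tag{3.4}$$
*Then, with the proviso of Theorem 3.4 when $b=\infty$,*
$$e_k(n,\sigma)\asymp\Big(\frac{\sigma^2}{n}\Big)^{\frac{r}{2r+1+1/b}}+n^{-\frac ra(1-\varepsilon_k)}.$$
*Moreover, $\varepsilon_k=\eta^k$ if $\gamma=1$, and $\varepsilon_k=\eta_0^k$ if $\gamma=0$.*

The first term is the classical statistical rate [3]. The second is the cost of using only $k$ backprojections. Table 3.1 lists its exponent. In the first three rows, the column $k=1$ reproduces [11, Table 2.2].

**Table 3.1.** *The exponent $\alpha$ in $e_k(n,0)\asymp n^{-\alpha}$.*

| Assumption on $A$ | $k=1$ | General $k$ |
|---|---|---|
| Bounded kernel ($a=b=1$) | $\frac{r}{2r+2}$ | $r\big(1-(\frac{2r+1}{2r+2})^k\big)$ |
| Eigenvalue decay ($a=1$) | $\frac{r}{2r+1+1/b}$ | $r(1-\varepsilon_k)$ |
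| Bounded rank ($a=1$, $b=\infty$) | $\frac{r}{2r+1}$ | $r\big(1-(\frac{2r}{2r+1})^k\big)$ |
| Eigenvalue decay with $a=1/b$ | $\frac{r}{2r+1+1/b}$ | $rb\big(1-(\frac{2r+1}{2r+1+1/b})^k\big)$ |

**Corollary 3.6.** *Let $\Phi(t)=t^r$, $\sigma=0$ and $b<\infty$. The minimax error among all estimators is of order $n^{-r/a}$. A sequence of positive integers $k_n$ satisfies $e_{k_n}(n,0)=O(n^{-r/a})$ if and only if*
$$k_n\ge\frac{\log\log n}{\log\big(1+\frac{a}{2r+1}\big)}-O(1).$$

For $a=1$, eigenvalue decay thus improves the rate for each fixed $k$, but changes the required number of backprojections only by a bounded amount.

## 4. Conclusion

The rates of the hybrid estimator describe exactly what one backprojection can achieve, and iterating it is optimal for $k$ backprojections. For fixed $\sigma>0$ further steps do not improve the rate. For exact data, the number of steps required grows like $\log\log n$.

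As usual for minimax results over a class, the lower bound concerns the least favorable operator, which here depends on $n,\sigma,k$. A particular operator may allow faster rates. The parameters in (3.3) are chosen a priori, and we do not count the cost of applying functions of the known operator $B$. We leave open whether one can adapt to unknown smoothness without additional backprojections.

## 5. Proofs

### 5.1. Proof of Proposition 3.2

For $\pi\in(0,1]$ let $p^\pi(\lambda)=\Psi(\lambda)^2/\max\{\lambda^a,\pi\}$. This function is continuous and strictly increasing, with $p^\pi(0)=0$ and $p^\pi(1)=1$. The quotient $p^\pi(\lambda)/\lambda^{2r+1}$ is nonincreasing.

Since $\sigma^2+1\le n$, the recursion
$$n\lambda_j^ap^\pi(\lambda_j)=\sigma^2+p^\pi(\lambda_{j-1}),\qquad\lambda_0=1,$$
defines a nonincreasing sequence that depends continuously on $\pi$. On $(0,1]$ we have $\lambda^ap^\pi(\lambda)\le\Psi(\lambda)^2\le p^\pi(\lambda)$, so $\Psi(\lambda_k)^2\ge n^{-k}$ for every $\pi$. Hence $\lambda_k^{a-1/b}-\pi$ is positive for small $\pi$ and nonpositive at $\pi=1$. A zero of this function gives a solution of (3.1). The monotonicity of $p_j$ and $\pi_j$ follows from that of $\lambda_j$.

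For the last claim let $q_j=\lambda_{j-1}^ap_{j-1}/(\lambda_j^ap_j)$, so that $q_1\le n$. From $p_{j-1}/p_j\le(\lambda_{j-1}/\lambda_j)^{a\beta}$ we get $p_{j-1}/p_j\le q_j^\eta$. Therefore
$$q_{j+1}=\frac{\sigma^2+p_{j-1}}{\sigma^2+p_j}\le q_j^\eta,\qquad\text{and so}\qquad\Big(\frac{\lambda_j}{\lambda_k}\Big)^a\le\prod_{i=j+1}^kq_i\le n^{(\beta+1)\eta^j}.$$
Also $\lambda_k^{a(\beta+1)}\le\lambda_1^ap_1\le2/n$. It follows that
$$\pi_j\lambda_j^{-a}\ge\lambda_k^{-1/b}(\lambda_k/\lambda_j)^a\ge(n/2)^{\gamma/(\beta+1)}\,n^{-(\beta+1)\eta^j}.$$
If $b<\infty$, then $\gamma>0$. For $j$ larger than a constant, the right-hand side is at least $cn^{\gamma/(2\beta+2)}\ge c'(k+1)$. For the remaining $j$ we use $\pi_j\lambda_j^{-a}\ge1$. ∎

### 5.2. Proof of Theorem 3.3

We track the error against all weights of a given height. Let $h_j=f_j-f^\dagger$, and define
$$\mathcal W=\Big\{w:\ 0\le w\le\frac1{\pi_k},\ \int w\,d\nu\le1\Big\},\qquad S_j=\sup_{w\in\mathcal W}\mathbb E\int(Ah_j)^2w\,d\nu.$$
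Then $S_0\le Q\|f^\dagger\|^2\le C$. From (2.4) and $\Phi(t)\le\Phi(\lambda)(1+t/\lambda)^r$ we have
$$\|(B+\lambda)^{1/2}(f^\lambda-f^\dagger)\|^2\le C\Psi(\lambda)^2,\qquad (B+\lambda)s_\lambda(B)^2\preceq C(B+\lambda)^{-1}. \tag{5.1}$$

Fix $j\ge1$ and write $\lambda=\tilde\lambda_j$. Given the earlier batches, $f_j$ is an average of $n_j$ independent terms with mean $f^\lambda$. For a bounded operator $G\succeq0$ this gives
$$\mathbb E\|G^{1/2}h_j\|^2\le\|G^{1/2}(f^\lambda-f^\dagger)\|^2+\frac1{n_j}\int\big(\sigma^2+\mathbb E\,Ah_{j-1}(x)^2\big)g(x)\,d\nu(x), \tag{5.2}$$
where $g(x)=\|G^{1/2}s_\lambda(B)\phi_x\|^2$.

Take $G=\int w(x)\,\phi_x\otimes\phi_x\,d\nu(x)$ with $w\in\mathcal W$. Then $G\preceq B/\pi_k$. Since $\phi_x\otimes\phi_x\preceq\mathcal N_x(\lambda)(B+\lambda)$, we also have $G\preceq Q\lambda^{-a}(B+\lambda)$. As $\lambda\ge\lambda_j$, the two bounds give $G\preceq C\pi_j^{-1}(B+\lambda)$. Moreover, by (5.1) and (2.3),
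$$g(x)\le\frac{C\lambda^{-a}}{\pi_k},\qquad \int g\,d\nu=\operatorname{tr}\big(GBs_\lambda(B)^2\big)\le C\int w(x)\mathcal N_x(\lambda)\,d\nu(x)\le C\lambda^{-a}.$$
Thus $g/(C\lambda^{-a})$ belongs to $\mathcal W$ again. For a constant $C_0\ge\max\{1,S_0\}$, inequality (5.2) yields
$$S_j\le C_0\Big(\frac{\Psi(\tilde\lambda_j)^2}{\pi_j}+\frac{\sigma^2+S_{j-1}}{n_j\tilde\lambda_j^a}\Big). \tag{5.3}$$

Choose $T=2^{\beta+3}C_0$ and put $T_j=T2^{k-j}$. We claim that $S_j\le2C_0T_j^\beta p_j$. This holds for $j=0$ because $p_0=1$. The first term in parentheses in (5.3) is at most $T_j^\beta p_j$. Since $n_jT_j\ge nT/4$, the induction hypothesis and (3.1) bound the second term by
$$\frac4T\cdot2C_0T_{j-1}^\beta\,\frac{\sigma^2+p_{j-1}}{n\lambda_j^a}=T_j^\beta p_j.$$
This proves the claim. In particular, $S_{k-1}\le Cp_{k-1}$.

Finally, apply (5.2) with $j=k$ and $G=B+\tilde\lambda_k$. Now $g(x)\le C\mathcal N_x(\lambda_k)$. By (2.3) and $\pi_k=\lambda_k^{a-1/b}$, the function $\lambda_k^{1/b}\mathcal N_x(\lambda_k)/Q$ belongs to $\mathcal W$. Hence
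$$\mathbb E\|Ah_k\|^2+\lambda_k\mathbb E\|h_k\|^2\le C\Psi(\lambda_k)^2+C\,\frac{\sigma^2+p_{k-1}}{n\lambda_k^{1/b}}=2C\Psi(\lambda_k)^2,$$
which gives both assertions. ∎

### 5.3. Proof of Theorem 3.4

We construct an operator with $k+1$ blocks of features. The unresolved part of the solution in block $l-1$ will hide block $l$ during the first $l$ backprojections. We write $|\cdot|$ for the Euclidean norm.

Let $\mathsf P_d$ be the law on $\mathbb R^d$ with density proportional to $(1-|x|^2/d)_+^{d+2}$. Let $H(x)$ be the operator norm of the Hessian of its negative log-density.

**Lemma 5.1.** *The law $\mathsf P_d$ is centered and supported in $\{|x|^2\le d\}$. Its covariance is $\kappa_dI$, where $\kappa_d=d/(3d+6)\in[\frac19,\frac13]$, and $\mathbb EH\le27$.*

*Proof.* The law is rotation invariant, and $z=|x|^2/d$ has the beta distribution with parameters $d/2$ and $d+3$. Therefore $\mathbb Ez=\kappa_d$ and
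$$\mathbb E(1-z)^{-2}=\frac{(3d/2+2)(3d/2+1)}{(d+2)(d+1)}\le\frac94.$$
Differentiation gives $H(x)=\frac{d+2}{d}\,\frac{2+2z}{(1-z)^2}\le12(1-z)^{-2}$. ∎

**The block model.** Take integers $d_l\ge4l+4$ and numbers $\omega_l,\alpha_l>0$ for $0\le l\le k$. Let $\mathcal H_1=\bigoplus_l\mathbb R^{d_l}$, and denote blocks by superscripts. A design point is $x=(U,x^0,\dots,x^k)$, with independent components, $U$ uniform on $[0,1]$ and $x^l\sim\mathsf P_{d_l}$. Set
$$\phi_x=\big(\sqrt{\omega_l}\,\mathbf 1_{\{U\le\pi_l\}}\,x^l\big)_l,\qquad f^\dagger=\big(\theta^l/\sqrt{\omega_l}\big)_l.$$
Here $\theta^0$ is a fixed vector with $|\theta^0|^2=\alpha_0$. For $l\ge1$ we take $\theta^l=\sqrt{\alpha_l/d_l}\,\bar\theta^l$ with independent $\bar\theta^l\sim\mathsf P_{d_l}$, so that $|\theta^l|^2\le\alpha_l$. The noise variables are $3\sigma\xi_i$ with independent $\xi_i\sim\mathsf P_1$, and they have variance $\sigma^2$.

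Let $\mathbf X^l$ be the $n\times d_l$ matrix with rows $\mathbf 1_{\{U_i\le\pi_l\}}x_i^l$. Then
$$\mathbf y=\sum_l\mathbf X^l\theta^l+3\sigma\xi,\qquad A_nv=\sum_l\sqrt{\omega_l}\,\mathbf X^lv^l,\qquad (A_n^*u)^l=\frac{\sqrt{\omega_l}}n(\mathbf X^l)^\top u. \tag{5.4}$$
Fix a $k$-step method. Let $\zeta^l$ be the component of $\theta^l$ orthogonal to $v_1^l,\dots,v_l^l$. In particular, $\zeta^0=\theta^0$.

**Lemma 5.2.** *For $1\le l\le k$ and $t>0$,*
$$\mathbb E\Big[|\zeta^l|^{-2}\,\mathbf 1_{\{|\zeta^{l-1}|^2\ge t\}}\Big]\le\frac{108}{\alpha_l}+\frac{216\,n\pi_l}{d_l(\sigma^2+t)}.$$

*Proof.* *Step 1: the conditional law.* Let $Z=(\theta^l,(x_i^{l-1})_{i\le n},\xi)$. Condition on the seed and on all the other underlying variables, which are independent of $Z$. In particular, $\mathbf X^l$ and $\theta^{l-1}$ are now fixed. Then reveal, in this order,
$$\mathbf y,\quad A_n^*u_1,\quad A_nv_1,\quad\dots,\quad A_nv_{l-1},\quad A_n^*u_l. \tag{5.5}$$

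By (5.4), each item is an affine function of $Z$ whose coefficients are determined by what is already known. By Fubini's theorem, conditioning a density on the value of a fixed affine map restricts it to the corresponding affine subspace, up to normalization. We apply this to each item in turn. Almost surely, the conditional law of $Z$ is then given by its original density, restricted to the affine subspace consistent with (5.5) and normalized.

At this stage $u_1,\dots,u_l$, $v_1,\dots,v_l$ and $\zeta:=\zeta^{l-1}$ are determined. We work on the event $|\zeta|^2\ge t$ and put $\tau=|\zeta|^2+9\sigma^2\ge t+\sigma^2$.

*Step 2: directions that the method cannot detect.* Let $E\subset\mathbb R^{d_l}$ be the orthogonal complement of the $2l$ vectors $v_j^l$ and $(\mathbf X^l)^\top u_j$, $j\le l$. Its dimension $m$ satisfies $m-2\ge d_l/2$. For $e\in E$ consider the translation
$$\theta^l\mapsto\theta^l+e,\qquad x_i^{l-1}\mapsto x_i^{l-1}-\frac{(\mathbf X^le)_i}{\tau}\,\zeta,\qquad \xi\mapsto\xi-\frac{3\sigma}{\tau}\,\mathbf X^le. \tag{5.6}$$
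Because $\pi_l\le\pi_{l-1}$, it changes $\mathbf X^{l-1}$ by $-(\mathbf X^le)\zeta^\top/\tau$. It preserves every item of (5.5):

- $\mathbf y$ is unchanged because $\langle\zeta,\theta^{l-1}\rangle+9\sigma^2=\tau$.
- $A_nv_j$ is unchanged for $j<l$ because $\zeta\perp v_j^{l-1}$.
- $A_n^*u_j$ is unchanged for $j\le l$ because $\langle\mathbf X^le,u_j\rangle=0$.

These translations form a linear space. Reveal also the class of $Z$ modulo this space, which is one more linear measurement, and let $\mathcal F$ denote all the information revealed. The remaining randomness is parametrized by $P_E\theta^l$, where $P_E$ is the orthogonal projection onto $E$. By Step 1, its conditional density $q$ is proportional to the density of $Z$ along (5.6).

*Step 3: Hardy's inequality.* The function $q$ is a product of densities of the laws $\mathsf P_d$ composed with affine maps. All their exponents are at least $3$. Hence $q\in C_c^2(E)$ and $\sqrt q\in C_c^1(E)$, and $\Delta q=0$ wherever $q=0$.

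Hardy's inequality states that $\int g^2|z|^{-2}dz\le4(m-2)^{-2}\int|\nabla g|^2dz$ for $g\in C_c^1(\mathbb R^m)$ and $m\ge3$. We apply it to $g=\sqrt q$ and use $\int\Delta q=0$:
$$\mathbb E\big[|P_E\theta^l|^{-2}\mid\mathcal F\big]\le\frac1{(m-2)^2}\int_{\{q>0\}}\frac{|\nabla q|^2}{q}\le\frac4{d_l^2}\,\mathbb E\big[-\Delta\log q(P_E\theta^l)\mid\mathcal F\big]. \tag{5.7}$$
By (5.6), the chain rule and $|P_Ex_i^l|^2\le d_l$,
$$-\Delta\log q(P_E\theta^l)\le\frac{d_l^2}{\alpha_l}H(\bar\theta^l)+\frac{d_l}{\sigma^2+t}\sum_{i:\,U_i\le\pi_l}\big(H(x_i^{l-1})+H(\xi_i)\big).$$
The right-hand side does not involve the method. By Lemma 5.1, its unconditional expectation is at most
$$\frac{27d_l^2}{\alpha_l}+\frac{54\,d_l\,n\pi_l}{\sigma^2+t}.$$
Integrating (5.7) over the event $|\zeta|^2\ge t$ and using $|\zeta^l|\ge|P_E\theta^l|$ completes the proof. ∎

**Choice of the parameters.** Let $b'=b$ if $b<\infty$ and $b'=1/a$ otherwise, so that $ab'\ge1$. Put
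$$M=2\cdot4^{b'(2r+1)},\qquad m_l=\pi_l\lambda_l^{-a}\ge1,\qquad d_l=\lceil D2^{k-l}m_l\rceil.$$
Choose $D\ge4000M$ so large that $d_l\ge4l+4$ for all $l$. By Proposition 3.2, $D$ can be taken independent of $n,\sigma,k$ when $b<\infty$. For $b=\infty$ we take $D=\max\{4000M,4k+4\}$.

The operator $B$ acts on block $l$ as multiplication by $\bar\mu_l=\omega_l\pi_l\kappa_{d_l}$. We choose $\omega_l$ so that
$$\bar\mu_l=(c_14^{l-k})^{b'}\lambda_l,\qquad c_1=\min\{1,Q/(72D)\}.$$

To check (2.3), we use $\mu/(\mu+\lambda)\le(\mu/\lambda)^s$ for $0\le s\le1$. Since $\bar\mu_l\le1$,
$$\max\big\{\|\phi_x\|^2,\ \lambda^a\mathcal N_x(\lambda)\big\}\le9\sum_l\frac{d_l\bar\mu_l^a}{\pi_l}\le18D\sum_l2^{k-l}c_14^{l-k}\le\frac Q2.$$
Next, $\pi_l\le\lambda_l^{a-1/b}$ gives $m_l\le\lambda_l^{-1/b}$. For $b<\infty$ we obtain
$$\lambda^{1/b}\int\mathcal N_x(\lambda)\,d\nu(x)\le\sum_ld_l\bar\mu_l^{1/b}\le4Dc_1\le\frac Q2.$$
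For $b=\infty$ we have $m_l=1$, so the rank is at most $Q_0:=D2^{k+2}$. Hence $A\in\mathcal A(a,b)$.

Now take
$$\alpha_l=\min\{1,R^2\}\,2^{l-k-1}(\bar\mu_l/\lambda_l)^{2r+1}p_l=c_2M^{l-k}p_l,$$
where $c_2\le1$ is a positive constant. Since $\Psi(\bar\mu_l)^2\ge(\bar\mu_l/\lambda_l)^{2r+1}\pi_lp_l$,
$$\|\Phi(B)^{-1}f^\dagger\|^2\le\sum_l\frac{\pi_l\alpha_l}{\Psi(\bar\mu_l)^2}\le R^2.$$
Thus (2.2) holds for every realization of $f^\dagger$.

**End of the proof.** Let $t_l=10^{-3}2^{l-k}\alpha_l$ and $\Omega_l=\{|\zeta^l|^2\ge t_l\}$. The event $\Omega_0$ is certain. We have $t_{l-1}/p_{l-1}\le1$ and $t_l/p_l=2M\,t_{l-1}/p_{l-1}$. Therefore (3.1) gives
$$\frac{n\pi_lt_l}{\sigma^2+t_{l-1}}\le2M\,\frac{n\pi_lp_l}{\sigma^2+p_{l-1}}=2Mm_l.$$
By Lemma 5.2 and Markov's inequality,
$$\mathbb P(\Omega_k^c)\le\sum_{l=1}^k\mathbb P(\Omega_{l-1}\setminus\Omega_l)\le\sum_{l=1}^k2^{l-k}\Big(0.108+\frac{432M}{D}\Big)<\frac12.$$
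The output of the method is $v_k$. On $\Omega_k$, its squared error in block $k$ is at least
$$\frac{|\zeta^k|^2}{\omega_k}\ge\frac{t_k\pi_k}{9\bar\mu_k}\ge c\,\frac{p_k\pi_k}{\lambda_k}=c\,\Phi(\lambda_k)^2.$$
Multiplying by $\bar\mu_k=c_1^{b'}\lambda_k$ gives the bound for $\|A(\hat f-f^\dagger)\|^2$. Both bounds hold with probability greater than $1/2$ on average over $f^\dagger$, hence for some fixed $f^\dagger$. ∎

**Remark 5.3.** For $1<b<\infty$ one may also require the two-sided decay $\mu_j\asymp j^{-b}$ assumed in [11]. Append to $\phi_x$ the coordinates $cj^{-b/2}\epsilon_j$, $j\ge1$, with independent random signs $\epsilon_j$, and let $f^\dagger$ vanish on them. For small $c$ they use at most the remaining $Q/2$ in each condition of (2.3). In Lemma 5.2 they are among the conditioned variables, so the proof is unchanged.

### 5.4. Proofs of Corollaries 3.5 and 3.6

*Proof of Corollary 3.5.* By (3.2) it suffices to find the order of $\lambda_k$. Put
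$$x_j=-a\log\lambda_j,\qquad z_j=-\log p_j,\qquad w=(1-\gamma)x_k,\qquad L_j=\log\frac{np_{j-1}}{\sigma^2+p_{j-1}}.$$
System (3.1) becomes $z_j=\beta x_j-\min\{x_j,w\}$ and $x_j+z_j=L_j+z_{j-1}$. Consequently
$$z_j\ge\eta_0(L_j+z_{j-1}),\qquad z_j+w\ge\eta(L_j+z_{j-1}+w). \tag{5.8}$$
The first inequality is an equality if $x_j\le w$, and the second if $x_j\ge w$.

Suppose that $L_j\ge L\ge0$ for all $j$, and fix $0\le i<k$. Use the first inequality in (5.8) for $j\le i$ and the second for $j>i$. Since $z_0=0$ and $z_k+w=\beta x_k$,
$$\beta x_k\ge\beta(1-\eta^{k-i})L+\eta^{k-i}\big((\beta-1)(1-\eta_0^i)L+(1-\gamma)x_k\big).$$
This says that $x_k\ge(1-\varepsilon_{k,i})L$, where $\varepsilon_{k,i}$ is the fraction in (3.4). Hence $x_k\ge(1-\varepsilon_k)L$.

Conversely, let $i$ be the largest index below $k$ with $x_i\le w$. For this $i$, all the instances of (5.8) just used are equalities. Since $L_j\le\log n$, the same computation gives
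$$x_k\le(1-\varepsilon_{k,i})\log n\le(1-\varepsilon_k)\log n.$$
When $\sigma=0$ we have $L_j=\log n$, so this $i$ attains the minimum in (3.4). It equals $0$ if $\gamma=1$ and $k-1$ if $\gamma=0$, which gives the two special values of $\varepsilon_k$.

The last equation of (3.1) is $n\lambda_k^{2r+1+1/b}=\sigma^2+p_{k-1}$. Together with the upper bound on $x_k$, it gives
$$\lambda_k\ge\max\big\{(\sigma^2/n)^{1/(2r+1+1/b)},\ n^{-(1-\varepsilon_k)/a}\big\}.$$
If $p_{k-1}\le\sigma^2$, the same equation gives $\lambda_k\le(2\sigma^2/n)^{1/(2r+1+1/b)}$. Otherwise $L_j\ge\log(n/2)$ for all $j$, and so $\lambda_k\le(n/2)^{-(1-\varepsilon_k)/a}$. ∎

*Proof of Corollary 3.6.* Every fraction in (3.4) is at least $\gamma\eta^k/\beta$, and the one with $i=0$ is at most $\eta^k$. Since $\gamma>0$, we have $\varepsilon_k\asymp\eta^k$.

For $k_n\le\log_2n$, Corollary 3.5 therefore shows that $e_{k_n}(n,0)=O(n^{-r/a})$ if and only if $\eta^{k_n}\log n$ is bounded. This is the stated condition. It holds for $k_n=\lfloor\log_2n\rfloor$, and larger values are covered because $e_k$ is nonincreasing in $k$.

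It remains to show that no estimator converges faster. Take $\mathcal H_1=\mathbb R$ and $\mu=(c/n)^{1/a}$. Let $\phi_x=\sqrt{n\mu}$ on a set of measure $1/n$, and $\phi_x=0$ elsewhere. Then $B=\mu$, and (2.3) holds for small $c$. With probability $(1-1/n)^n\ge1/4$, no sample falls in this set. On that event the solutions $\pm R\mu^r$ produce the same data, so every estimator has worst-case error at least $c'n^{-r/a}$. ∎
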